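# How many measurement shots does it take to reach the Vapnik–Chervonenkis bound for quantum circuit learning?

Claude

*Autonomous unpublished manuscript*

**Keywords:** quantum circuit, data re-uploading, fat-shattering dimension, finite readout

## Abstract

A quantum circuit that uploads its $i$th feature $n_i$ times has Vapnik–Chervonenkis (VC) dimension at most $D=\prod_i(2n_i+1)$. We ask how much of this capacity remains at the resolution $S^{-1/2}$ provided by $S$ measurement shots. When each of $d$ features is uploaded once, the answer for every $S$ is $\sum_s\binom ds\min(2^s,S)$, up to absolute constants. It rises from $2^d$ to $3^d$, with transitions at $S=2^{d/2}$ and $S=2^{2d/3}$. For arbitrary upload numbers we prove the Rademacher bound $4\sqrt{K/N}$ on $N$ samples, where $K=\prod_i(n_i+1)$. This bound holds at any width and depth, is optimal up to a constant, and improves the known encoding-dependent bounds by a factor exponential in $d$.

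## 1. Introduction

Quantum circuit learning (QCL) uses an expectation value of a trainable circuit as a predictor [1]. Classical inputs enter through rotation gates, which can be repeated and interleaved with the trainable gates [2]. The predictor is then a trigonometric polynomial whose frequencies are fixed by the encoding [3].

Counting these frequencies gives guarantees against overfitting. Chen *et al* [4] bound the VC dimension by their number $D=\prod_i(2n_i+1)$. For one upload per feature they obtain $3^d\ge d_{VC}\ge 2d+1$, and they leave open both this gap and the effect of finite readout. Caro *et al* [5] bound the Rademacher complexity by $\sqrt{D/N}$ up to logarithms, and Sen and Mukherjee [6] give this bound without logarithms. Other results for re-uploading circuits depend on the trainable part of the circuit [7–9].

More is known when the encoded state is fixed and only the measurement is trained. Cheng *et al* [10] show that the capacity at a constant margin is linear in the Hilbert space dimension, and Banchi *et al* [11] give information-theoretic refinements. These results do not cover re-uploading, where the encoded states move during training. Shot noise has been studied for linear readouts of a fixed device [12], for training data [13, 14], and for single-shot classifiers [15].

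The closest precedent for our upper bounds comes from query complexity. Ambainis *et al* [16] write acceptance probabilities as sums of squares to prove the optimal query lower bound for a random function on the full Boolean cube. Lombardi *et al* [17] combine a reweighting with matrix concentration to analyze one-query algorithms. We adopt the sum-of-squares viewpoint, but need estimates that hold on arbitrary point sets and lose no logarithm.

In this work we ask how much of the bound in [4] can be observed. An average over $S$ shots has resolution $\gamma=S^{-1/2}$, so the relevant quantity is the number $\mathrm{fat}_\gamma$ of points that can be shattered with margin $\gamma$. For one upload per feature we prove

$$
\mathrm{fat}_{1/\sqrt S}\asymp\Psi(S):=\sum_{s=0}^d\binom ds\min(2^s,S)\qquad\text{for all }d\ge1,\ S\ge1. \tag{1}
$$

For arbitrary upload numbers we prove $\mathrm{fat}_{1/\sqrt S}\le16KS$, where $K=\prod_i(n_i+1)$. This is tight for $S\le2^{d/2}$. The capacity reaches the order of $D$ after $2^{\Theta(d)}$ shots, whatever the $n_i$ are.

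Section 2 defines the model and lists the results we quote. Section 3 proves the upper and lower bounds. Section 4 treats other encodings and finite-shot classifiers.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Hermitian matrices form a real Euclidean space under the last of these.

### 2.1. Quantum circuit learning

Fix integers $n_0,\dots,n_{d-1}\ge1$. A circuit starts from an input-independent state on any finite number of qubits. It applies input-independent channels and at most $n_i$ gates $R_Y(\phi_i)$ or $R_Z(\phi_i)$ for each $i$, in any order. Its output $f(\phi)$ is the expectation value of an observable $O$ with $\|O\|\le1$. Let $\mathcal F$ be the set of all such outputs.

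We regard the angle vector $\phi\in(\mathbb R/2\pi\mathbb Z)^d$ as the input. The upper bounds therefore hold for any fixed encoding maps $\phi_i(x_i)$. The lower bounds hold when these maps are onto, as for $\phi_i=\pi x_i$ on $[-1,1]$.

Put $\Lambda=\prod_i\{0,\dots,n_i\}$ and $\Omega=\Lambda-\Lambda$, so that $|\Lambda|=K$ and $|\Omega|=D$. Define

$$
u(\phi)=(e^{\mathrm ik\cdot\phi})_{k\in\Lambda},\qquad P(\phi)=u(\phi)u(\phi)^\dagger .
$$

For points $\phi^1,\dots,\phi^N$ we write $u_j=u(\phi^j)$ and $P_j=P(\phi^j)$. A matrix indexed by $\Lambda$ is *Toeplitz* if its $(k,l)$ entry depends only on $k-l$. By Fourier inversion, the matrices $P(\phi)$ span the Toeplitz matrices.

### 2.2. Statistical learning theory

A function class *$\gamma$-shatters* the points $\phi^1,\dots,\phi^N$ if there are levels $r_j$ such that, for each $\sigma\in\{\pm1\}^N$, some member $f$ satisfies $\sigma_j(f(\phi^j)-r_j)\ge\gamma$ for all $j$. The largest such $N$ is the fat-shattering dimension $\mathrm{fat}_\gamma$ [18]. Subtracting the functions for two opposite sign patterns shows that a $\gamma$-shattered set satisfies

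$$
\gamma\|a\|_1\le\sup_f\Big|\sum_ja_jf(\phi^j)\Big|\qquad\text{for all }a\in\mathbb R^N. \tag{2}
$$

The Rademacher complexity on $N$ given points is $\mathfrak R_N=N^{-1}\mathbb E\sup_f|\sum_j\sigma_jf(\phi^j)|$, where the signs are independent and uniform. We use symmetrization, contraction and Dudley's entropy integral in their textbook forms [19].

The function $\Psi$ in (1) is nondecreasing, and

$$
\Psi(1)=2^d,\qquad \Psi(tS)\le t\Psi(S)\ \ (t\ge1),\qquad \Psi(S)\ge2^{d-1}S\ \ (S\le2^{d/2}). \tag{3}
$$

The last inequality comes from the terms with $s\ge d/2$.

### 2.3. Tools from high-dimensional geometry

**(T1)** (Bandeira, Boedihardjo and van Handel [20, equation (1.11)].) Let $\Xi=\sum_\nu g_\nu H_\nu$, where the $g_\nu$ are independent standard Gaussians and the $H_\nu$ are Hermitian of size $K\ge2$. If $\|\sum_\nu a_\nu H_\nu\|_2\le v\|a\|_2$ for all real $a$, then
$$\mathbb E\|\Xi\|\le C\big(\|\mathbb E\,\Xi^2\|^{1/2}+v(\log K)^{3/2}\big).$$

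**(T2)** (Mendelson and Vershynin [21].) A class of functions bounded by 1 can be covered by $(2/t)^{C\,\mathrm{fat}_{ct}}$ balls of radius $t$ in $L_2(\mu)$, for every probability measure $\mu$ and $0<t<1$.

**(T3)** (Milman's form of Dvoretzky's theorem [22].) Suppose a norm on $\mathbb R^m$ satisfies $\|x\|\le b\|x\|_2$ and $\mathbb E\|g\|\ge\beta b\sqrt m$ for a standard Gaussian $g$. Then $\|x\|\ge\beta b\|x\|_2/2$ on some subspace of dimension at least $c\beta^2m$.

**(T4)** (Restricted invertibility, Spielman and Srivastava [23].) If $\sum_{j=1}^Lv_jv_j^{T}=\mathbb I_m$, then some $\lfloor m/2\rfloor$ of these vectors satisfy $\|\sum a_jv_j\|_2^2\ge\frac m{12L}\|a\|_2^2$ for all real $a$.

Finally, if $g$ is a standard Gaussian in a subspace $U\subseteq\mathbb R^N$ with orthogonal projector $\Pi_U$, then

$$
\mathbb E\|g\|_1=\sqrt{2/\pi}\,\sum_j\sqrt{(\Pi_U)_{jj}}\ge\sqrt{2/\pi}\,\dim U. \tag{4}
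$$

## 3. Main result

### 3.1. Upper bounds

The upper bounds use only the following property of circuits.

**Lemma 1 (Toeplitz certificates).** *If a Hermitian Toeplitz matrix $T$ satisfies $T\succeq\pm\sum_ja_jP_j$, then $|\sum_ja_jf(\phi^j)|\le T_{00}$ for all $f\in\mathcal F$.*

**Proof.** Purify the initial state and dilate the channels. Up to a phase, each encoding gate is $\Pi_++e^{\mathrm i\phi_i}\Pi_-$ for two fixed projectors. The final state is therefore $Vu(\phi)$ up to a phase, with $V$ independent of $\phi$.

Let $M_\pm=\frac12V^\dagger(\mathbb I\pm O)V\succeq0$ and $G=M_++M_-$. Then
$$f(\phi)=\mathrm{Tr}[(M_+-M_-)P(\phi)],\qquad \mathrm{Tr}[GP(\phi)]=1=P(\phi)_{00}.$$
By linearity, $\mathrm{Tr}[GT]=T_{00}$ for every Toeplitz $T$. Hence $|\sum_ja_jf(\phi^j)|\le\mathrm{Tr}[M_+T]+\mathrm{Tr}[M_-T]=T_{00}$. □

**Theorem 1 (Upper bound for arbitrary upload numbers).** *On any $N$ points, and for any $\gamma>0$,*

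$$
\mathfrak R_N(\mathcal F)\le4\sqrt{K/N},\qquad \mathrm{fat}_\gamma(\mathcal F)\le16K/\gamma^2. \tag{5}
$$

**Proof.** We build a certificate one sign at a time, using a potential of the kind familiar from spectral sparsification [24, 25]. Fix $t>0$ and set $W_0^\pm=t\mathbb I$. For $j\ge1$ define

$$
\ell_j^\pm=u_j^\dagger(W_{j-1}^\pm)^{-1}u_j,\qquad y_j=\min\{1,\max(\ell_j^+,\ell_j^-)\},\qquad W_j^\pm=W_{j-1}^\pm+(y_j\pm\sigma_j)P_j.
$$

The number $y_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Write $y=y_j$, and let $\ell$ be either of $\ell_j^\pm$. The update multiplies the corresponding determinant by $1+(y\pm\sigma_j)\ell$. This factor is positive, because either $y=1$ or $\ell\le y<1$. As the update has rank at most one, both matrices remain positive definite.

Conditionally on the earlier signs, the mean increment of the log-determinant is
$$\tfrac12\log\big((1+y\ell)^2-\ell^2\big).$$

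If $y=1$, this equals $\frac12\log(1+2\ell)$. It is nonnegative for both values of $\ell$, and exceeds $\frac12$ for the larger one.

If $y<1$, it is nonnegative because $\ell\le y$. For the larger value $\ell=y$, it equals $\frac12\log(1+y^2+y^4)\ge y^2/2$.

In both cases the two mean increments sum to at least $y_j^2/2$. Put $Y=\mathbb E\sum_jy_j$. The Cauchy–Schwarz inequality, $\log\det W\le\mathrm{Tr}(W-\mathbb I)$ and $\mathrm{Tr}P_j=K$ give

$$
\frac{Y^2}{2N}\le\frac12\sum_j\mathbb Ey_j^2\le\sum_\pm\mathbb E\log\det(W_N^\pm/t)\le\frac{2KY}{t}.
$$

Thus $Y\le4KN/t$.

Since $W_N^\pm\succ0$, the Toeplitz matrix $t\mathbb I+\sum_jy_jP_j$ dominates $\pm\sum_j\sigma_jP_j$. Lemma 1 gives $N\mathfrak R_N\le t+4KN/t$, and $t=2\sqrt{KN}$ proves the first bound. By (2), a $\gamma$-shattered set has $\mathfrak R_N\ge\gamma$, which proves the second. □

For one upload per feature, the next bound is exponentially smaller than both $KS$ and $D$ over a range of $S$.

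**Theorem 2 (Upper bound for one upload per feature).** *If all $n_i=1$, then $\mathrm{fat}_{1/\sqrt S}(\mathcal F)\le C\,\Psi(S)$ for all $S\ge1$.*

**Proof.** For $S\le2^{d/2}$, use Theorem 1 and (3). Suppose that $S>2^{d/2}$ and that $N\ge4\Psi(S)$ points are shattered with margin $S^{-1/2}$. By (3),

$$
N\ge2K\,2^{d/2}\ge cK(\log K)^3. \tag{6}
$$

Write $\Psi(S)=r+Sb$, where
$$r=\sum_{2^s\le S}\binom ds2^s,\qquad b=\sum_{2^s>S}\binom ds.$$

*Removing the low frequencies.* For $k,l\in\{0,1\}^d$ at Hamming distance $s$, set $B_{kl}=1$ if $2^s>S$, and $B_{kl}=0$ otherwise. Put $\Delta_j=\mathrm{diag}(u_j)$ and $A_j=\Delta_jB\Delta_j^\dagger$.

The matrices $P_j-A_j$ are Hermitian, Toeplitz and supported on a common set of $r$ frequencies. They therefore lie in a real space of dimension $r$. Hence
$$U_1=\Big\{a\in\mathbb R^N:\sum_ja_jP_j=\sum_ja_jA_j\Big\}$$
has codimension at most $r\le N/4$. If $b=0$, a nonzero $a\in U_1$ contradicts (2) and Lemma 1. So $b>0$.

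*Adapting the certificate to the points.* The entries of $B$ depend only on $k\oplus l$, and hence so do those of $B^2$. Therefore $A_j^2=\Delta_jB^2\Delta_j^\dagger$ is Toeplitz with diagonal entries $b$. Define

$$
T=\mathbb I+\frac1{Nb}\sum_jA_j^2,\qquad \tilde A_j=T^{-1/2}A_jT^{-1/2}.
$$

Then $T$ is Toeplitz and $T_{00}=2$. Since $T^{-1}\preceq\mathbb I$,

$$
\sum_j\tilde A_j^2\preceq T^{-1/2}\Big(\sum_jA_j^2\Big)T^{-1/2}\preceq Nb\,\mathbb I. \tag{7}
$$

*Choosing the coefficients.* Following Bansal *et al* [26], we discard the directions of large covariance before applying (T1). By (7), the quadratic form $a\mapsto\|\sum_ja_j\tilde A_j\|_2^2$ has trace at most $NbK$. It is thus at most $4bK\|a\|_2^2$ on a subspace $U_2$ of codimension at most $N/4$.

Let $g$ be a standard Gaussian in $U_1\cap U_2$, which has dimension at least $N/2$. Put $\Xi=\sum_jg_j\tilde A_j$. Adding an independent Gaussian on the orthogonal complement shows that $\mathbb E\,\Xi^2\preceq\sum_j\tilde A_j^2$. By (T1), (6) and (7),

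$$
\mathbb E\|\Xi\|\le C\big(\sqrt{Nb}+\sqrt{bK}(\log K)^{3/2}\big)\le C\sqrt{Nb}.
$$

Moreover $\pm\sum_jg_jP_j=\pm T^{1/2}\Xi T^{1/2}\preceq\|\Xi\|T$. Combining (4), (2) and Lemma 1 gives

$$
\frac{N}{3\sqrt S}\le\frac{\mathbb E\|g\|_1}{\sqrt S}\le2\,\mathbb E\|\Xi\|\le C\sqrt{Nb}.
$$

Hence $N\le CSb\le C\Psi(S)$. □

### 3.2. Lower bounds

We first pass from a large projection of a convex set to a large shattered set. The lemma is in the spirit of the Elton–Pajor theorem (see [21]). Its constants must not depend on the diameter of the set, because our margins can be exponentially small.

**Lemma 2 (From subspaces to shattered sets).** *For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Let $\mathcal C\subset\mathbb R^N$ be compact, convex and symmetric about the origin. Suppose that $R>0$ and*
$$\max_{y\in\mathcal C}\langle a,y\rangle\ge R\sqrt N\|a\|_2$$
*for all $a$ in a subspace $U$ of dimension at least $\alpha N$. Then $\mathcal C$ shatters at least $c_\alpha N$ coordinates with margin $c_\alpha R$.*

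**Proof.** By scaling, assume $R=25^{2/\alpha}$. The projection $\Pi_U\mathcal C$ contains the ball of radius $R\sqrt N$ in $U$. After intersecting $\mathcal C$ with the cylinder over that ball, we may assume that the projection equals the ball.

For a set $J$ of coordinates, let $\mathcal C_J$ be the projection of $\mathcal C$ onto $\mathbb R^J$. Let $v_J$ be its volume, with $v_\emptyset=1$. Write $Q_J=[-\frac12,\frac12]^J$, and $Q$ for the full cube. Adding one unit segment at a time gives, for any compact convex set,

$$
\mathrm{vol}(\mathcal C+Q)=\sum_Jv_J. \tag{8}
$$

Choose $I$ maximizing $v_I$, so that $v_I\ge1$.

We claim that $|I|\ge\alpha N/2$. Suppose not, and let $\mathcal C^0=\{y\in\mathcal C:y_I=0\}$. Over each point of $\mathcal C_I$, the fibre of $2\mathcal C+Q$ contains a translate of $\mathcal C^0+Q_{I^c}$. By (8),

$$
v_I\,\mathrm{vol}(\mathcal C^0+Q_{I^c})\le\sum_J2^{|J|}v_J\le3^Nv_I.
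$$

A maximal 1-separated subset of $\mathcal C^0$ in the maximum norm thus has at most $3^N$ points. So $\mathcal C^0$ is covered by $3^N$ Euclidean balls of radius $\sqrt N$.

By the usual volume argument, $\mathcal C_I$ is covered by $(3R)^{|I|}$ translates of $R^{-1}\mathcal C_I$ with centres in $\mathcal C_I$. Lift the centres to points $y_\nu\in\mathcal C$. Then
$$\mathcal C\subseteq\bigcup_\nu\big(y_\nu+R^{-1}\mathcal C+3\mathcal C^0\big).$$
Projecting onto $U$, we cover a ball of radius $R\sqrt N$ by $(3R)^{|I|}3^N$ balls of radius $4\sqrt N$. Hence $(R/4)^{\alpha N}\le(3R)^{\alpha N/2}3^N$. This forces $R^{\alpha/2}\le12\sqrt3<25$, a contradiction.

Now put $m=|I|$. Applying (8) to $\mathcal C_I$ gives $\mathrm{vol}(\mathcal C_I+Q_I)\le2^mv_I$. Also
$$\int_{\mathcal C_I+Q_I}\mathrm{vol}\big(\mathcal C_I\cap(z+Q_I)\big)\,dz=v_I.$$
So for some $z$, the set $(\mathcal C_I-z)\cap Q_I$ has volume at least $2^{-m}$. A Euclidean ball of radius $\sqrt m/20$ has volume at most $4^{-m}$, so covering this set takes at least $2^m$ such balls. By (T2), the set shatters $cm$ coordinates with margin $c$. Translation by $z$ only changes the levels. □

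For density matrices $\rho_1,\dots,\rho_N$ on $\mathbb C^K$, define the *frame operator* on Hermitian matrices by $\Gamma(M)=\sum_j\rho_j\mathrm{Tr}[\rho_jM]$. For the states of an orthonormal basis, it is an orthogonal projector of rank $K$.

**Lemma 3 (A spectral criterion).** *Let $\mathcal E$ be spanned by eigenvectors of $\Gamma$ with eigenvalues at least $\lambda>0$, and let $(H_\nu)$ be an orthonormal basis of $\mathcal E$. Suppose that*
$$\dim\mathcal E\ge\alpha N,\qquad \sum_\nu H_\nu^2\preceq\frac N{\alpha K}\mathbb I.$$
*Then the functions $\rho\mapsto\mathrm{Tr}[O\rho]$ with $\|O\|\le1$ shatter at least $c'_\alpha N$ of the states with margin $c'_\alpha\sqrt{\lambda K/N}$, where $c'_\alpha>0$ depends only on $\alpha$.*

**Proof.** Let $m=\dim\mathcal E$, and let $\Xi$ be a standard Gaussian in $\mathcal E$. Then $\mathbb E\,\mathrm{Tr}\,\Xi^2=m$. Wick's formula and $\mathrm{Tr}[HH'HH']\le\mathrm{Tr}[H^2H'^2]$ give

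$$
\mathbb E\,\mathrm{Tr}\,\Xi^4\le3\,\mathrm{Tr}\Big(\sum_\nu H_\nu^2\Big)^2\le\frac{3mN}{\alpha K}\le\frac{3m^2}{\alpha^2K}.
$$

By Hölder's inequality,
$$\mathbb E\|\Xi\|_1\ge\frac{(\mathbb E\,\mathrm{Tr}\,\Xi^2)^{3/2}}{(\mathbb E\,\mathrm{Tr}\,\Xi^4)^{1/2}}\ge\alpha\sqrt{mK/3}.$$
Since $\|M\|_1\le\sqrt K\|M\|_2$, (T3) provides a subspace $\mathcal E'\subseteq\mathcal E$ of dimension at least $c\alpha^3N$ on which $\|M\|_1\ge c\alpha\sqrt K\|M\|_2$.

For $M\in\mathcal E'$, put $a_j=\mathrm{Tr}[\rho_j\Gamma^{-1}(M)]$. Then $\sum_ja_j\rho_j=M$, so the linear map $M\mapsto a$ is injective. Also $\|a\|_2^2=\mathrm{Tr}[M\Gamma^{-1}(M)]\le\|M\|_2^2/\lambda$. Therefore

$$
\max_{\|O\|\le1}\sum_ja_j\mathrm{Tr}[O\rho_j]=\|M\|_1\ge c\alpha\sqrt{\lambda K}\,\|a\|_2.
$$

Apply Lemma 2 to $\mathcal C=\{(\mathrm{Tr}[O\rho_j])_j:\|O\|\le1\}$. □

**Theorem 3 (Lower bound for one upload per feature).** *If all $n_i=1$, then $\mathrm{fat}_{1/\sqrt S}(\mathcal F)\ge c\,\Psi(S)$ for all $S\ge1$. This is attained by the $d$-qubit encoding $\bigotimes_iR_Y(\phi_i)|0\rangle$ with a trainable observable.*

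**Proof.** This encoding produces every product of eigenstates of the Pauli matrices $X$ and $Z$. A *setting* in $\{X,Z\}^d$ specifies an orthonormal basis of such states. Say that it *covers* a Pauli string in $\{\mathbb I,X,Z\}^d$ if the two agree wherever the string is not $\mathbb I$. The frame operator of the basis projects onto the span of the covered strings.

Choose $q\ge1$ settings independently and uniformly, as in randomized Pauli measurements [27]. A string of weight $s$ is covered with probability
$$1-(1-2^{-s})^q\ge\tfrac12\min(1,q2^{-s}).$$
There are $\binom ds2^s$ strings of weight $s$. We can therefore fix settings that cover $m\ge\Psi(q)/2$ strings. Note that $m\ge K\ge2$.

Let $\mathcal E_0$ be the span of the covered strings. The $qK$ basis states, counted with multiplicity, lie in $\mathcal E_0$. Their frame operator $\Gamma_0$ is diagonal on these strings, with positive integer eigenvalues.

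Apply (T4) to the $qK$ vectors $\Gamma_0^{-1/2}(\rho)$ in $\mathcal E_0$. Since $\Gamma_0^{-1/2}$ is a contraction there, we obtain $N=\lfloor m/2\rfloor\ge m/3$ states with

$$
\Big\|\sum_ja_j\rho_j\Big\|_2^2\ge\lambda\|a\|_2^2,\qquad \lambda=\frac m{12qK}.
$$

Their span $\mathcal E$ has dimension $N$, and their frame operator is at least $\lambda$ on $\mathcal E$.

The sum of squares of an orthonormal basis of $\mathcal E_0$ does not depend on the basis. For normalized Pauli strings it equals $(m/K)\mathbb I$. Extending an orthonormal basis $(H_\nu)$ of $\mathcal E$ to $\mathcal E_0$ thus gives $\sum_\nu H_\nu^2\preceq(3N/K)\mathbb I$. Lemma 3 with $\alpha=1/3$ yields
$$\mathrm{fat}_{c_0/\sqrt q}\ge c\,\Psi(q)$$
for an absolute constant $c_0\in(0,1]$.

If $c_0^2S\ge1$, take $q=\lfloor c_0^2S\rfloor$ and use (3). Otherwise $\Psi(S)\le K/c_0^2$, and one orthonormal basis gives $K$ points shattered with margin 1. □

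Theorems 2 and 3 together prove (1).

**Theorem 4 (Lower bounds for arbitrary upload numbers).** *Circuits with a single parallel layer of encoding gates achieve:*

*(a) $\mathrm{fat}_{1/\sqrt S}\ge cKS$ for $1\le S\le2^{d/2}$;*

*(b) $\mathrm{fat}_{1/\sqrt S}\ge cD$ for $S\ge Ce^{4d}$.*

**Proof.** Prepare $K^{-1/2}\sum_{k\in\Lambda}\bigotimes_i|1^{k_i}0^{n_i-k_i}\rangle$, and apply $R_Z(\phi_i)$ to every qubit of block $i$. On the span of these basis vectors, the resulting state is $\rho(\phi)=P(\phi)/K$. Define

$$
w(\omega)=\prod_i\Big(1-\frac{|\omega_i|}{n_i+1}\Big),\qquad\omega\in\Omega.
$$

For independent uniform $k,l\in\Lambda$ we have $\mathbb P[k-l=\omega]=w(\omega)/K$. In particular, $\sum_\omega w(\omega)=K$.

(a) Fix an integer $1\le q\le2^{d/2}$. We first show that

$$
\sum_{\omega:\,w(\omega)\le2/q}w(\omega)\ge K/4. \tag{9}
$$

The $d$ factors of $w(k-l)$ are independent. If $n_i=1$, the factor is $1$ or $1/2$ with equal probability. If there are $d_1$ such factors, their product is at most $2^{-d_1/2}$ with probability at least $1/2$.

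If $h=n_i+1\ge3$, the factor has mean $(2h^2+1)/(3h^2)\le19/27<2^{-1/2}$. By Markov's inequality, the product of these factors is at most $2\cdot2^{-(d-d_1)/2}$ with probability at least $1/2$. Independence now gives (9).

Every translate of the grid $\prod_i\frac{2\pi}{n_i+1}\{0,\dots,n_i\}$ is encoded as an orthonormal basis. Take $q$ independent uniform translates, which give $N=qK$ states. Their frame operator is $\Gamma=\sum_{t=1}^q\Pi_t$, a sum of independent projectors of rank $K$.

Let $J_\omega$ be the matrix with entry 1 where $k-l=\omega$ and 0 elsewhere. Since $\mathrm{Tr}[\rho(\phi)J_\omega]=w(\omega)e^{-\mathrm i\omega\cdot\phi}$, the complex-linear extension of $\mathbb E\Pi_t$ maps $J_\omega$ to $w(\omega)J_\omega$. It vanishes on the orthogonal complement of the Toeplitz matrices.

Let $\tilde\Gamma$ be the compression of $\Gamma$ to the eigenspaces of $\mathbb E\Pi_t$ with eigenvalues at most $2/q$. By (9) and independence,

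$$
\mathbb E\,\mathrm{Tr}\,\tilde\Gamma\ge N/4,\qquad \mathbb E\,\mathrm{Tr}\,\tilde\Gamma^2\le qK+q^2\sum_{w(\omega)\le2/q}w(\omega)^2\le3N.
$$

Every $x\ge0$ satisfies $x\le\frac18+\frac{x^2}{48}+12\cdot\mathbf 1[x\ge\frac18]$. Sum this over the at most $N$ nonzero eigenvalues of $\tilde\Gamma$ and take expectations. For some choice of translates, at least $N/192$ eigenvalues of $\tilde\Gamma$ are at least $1/8$. By interlacing, the same holds for $\Gamma$.

Let $H_\nu$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_\nu$. Expanding each $\rho_j$ in this basis gives
$$\sum_\nu\lambda_\nu H_\nu^2=\sum_j\rho_j^2=q\mathbb I.$$
Hence $\sum_{\lambda_\nu\ge1/8}H_\nu^2\preceq(8N/K)\mathbb I$. Lemma 3 with $\alpha=1/192$ gives $\mathrm{fat}_{c_0/\sqrt q}\ge cqK$ for an absolute $c_0\in(0,1]$. Pass from $q$ to $S$ as in Theorem 3.

(b) Let $x,y$ range over the $D$ points of $\prod_i\frac{2\pi}{2n_i+1}\{0,\dots,2n_i\}$. Since $\sum_x\rho(x)=(D/K)\mathbb I$, the observable $O=\frac KD\sum_xz_x\rho(x)$ has norm at most 1 for all $z\in[-1,1]^D$. Its output vector on the grid is $Wz$, where

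$$
W_{yx}=\frac1D\sum_{\omega\in\Omega}w(\omega)e^{\mathrm i\omega\cdot(x-y)}.
$$

The matrix $W$ is real and symmetric, with eigenvalues $w(\omega)>0$.

For uniform $\omega\in\Omega$ and $h=n_i+1$, the $i$th summand of $\log(1/w(\omega))$ has mean $\frac2{2h-1}\log(h^h/h!)$. This is less than 1, because $h^h/h!\le e^{h-1}$. By Markov's inequality, the eigenvalues that are at least $e^{-2d}$ account for a subspace $\mathcal E$ of dimension at least $D/2$.

By (4) and (T3), $\|v\|_1\ge c\sqrt D\|v\|_2$ on a subspace $\mathcal E'\subseteq\mathcal E$ of dimension at least $cD$. For $a\in W^{-1}\mathcal E'$,
$$\max_z\langle a,Wz\rangle=\|Wa\|_1\ge ce^{-2d}\sqrt D\,\|a\|_2.$$
Lemma 2 completes the proof. □

## 4. Discussions

### 4.1. Applicability of the bounds

The class $\mathcal F$ already includes mixed initial states, ancillas and input-independent noise. Observables of norm at most $L$ are handled by replacing $\gamma$ with $\gamma/L$. Theorem 1 also extends beyond single-qubit rotations.

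**Corollary 1 (General encodings).** *Let $u$ be any map from an input set to $\mathbb C^K$. Suppose each model in a class measures an observable of norm at most 1 on a normalized state $Vu(x)$, where $V$ depends only on the model. Then the class satisfies (5).*

**Proof.** Given the points, restrict to the span of the vectors $u_j$. Choose probability weights $\mu_j$ that maximize the determinant of $\Sigma=\sum_j\mu_ju_ju_j^\dagger$. Differentiating toward the $j$th point mass gives $u_j^\dagger\Sigma^{-1}u_j\le K$, the Kiefer–Wolfowitz condition [28].

Replace $u_j$ by $\Sigma^{-1/2}u_j$ and $V$ by $V\Sigma^{1/2}$. Now $\mathrm{Tr}P_j\le K$ and $\mathbb I=\sum_j\mu_jP_j$. With $G=V^\dagger V$, it follows that $\mathrm{Tr}\,G=\mathrm{Tr}[GP_j]=1$. These relations are all that the proof of Theorem 1 requires. □

For Hamiltonian encodings, $K$ can be taken to be the number of frequencies of the amplitudes. The bounds in [5, 6] count the differences of those frequencies, of which there can be $K^2-K+1$.

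We next consider a classifier that runs for finitely many shots. It measures $\{(\mathbb I\pm O)/2\}$ an odd number $S$ of times and returns the majority outcome. Let $E_{in}$ and $E_{out}$ be its error probabilities on $N$ independent training examples and on a fresh example, both averaged over shot noise. Let $\mathrm{Gen}_S(N)$ be the supremum, over data distributions, of $\mathbb E\sup_{f\in\mathcal F}|E_{out}-E_{in}|$.

**Corollary 2 (Finite readout).**

*(a) For all upload numbers, $\mathrm{Gen}_S(N)\le4\sqrt{KS/N}$. If $S\le2^{d/2}$ and $N\ge KS$, then $\mathrm{Gen}_S(N)\asymp\sqrt{KS/N}$.*

*(b) If all $n_i=1$, then for every odd $S$ and $N\ge\Psi(S)$,*
$$c\sqrt{\Psi(S)/N}\le\mathrm{Gen}_S(N)\le C\sqrt{\Psi(S)/N}\,\log^{3/2}\big(2N/\Psi(S)\big).$$

**Proof.** The majority outcome has mean $\mu_S(f(\phi))$, where $\mu_S$ is odd and

$$
\mu_S'(t)=\kappa_S(1-t^2)^{(S-1)/2},\qquad \kappa_S=S\,2^{1-S}\binom{S-1}{(S-1)/2}\in\big[\sqrt{2S/\pi},\sqrt S\,\big].
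$$

Thus $\mu_S$ is increasing and $\sqrt S$-Lipschitz, and $\mu_S(S^{-1/2})\ge\sqrt{2/(\pi e)}$. The error probability on an example $(\phi,y)$ is $(1-y\mu_S(f(\phi)))/2$. Since $\mathcal F=-\mathcal F$, symmetrization, contraction and Theorem 1 give the upper bound in (a).

For (b), Theorem 2 and (3) give, for $0<\eta\le1$,
$$\mathrm{fat}_\eta(\mu_S\circ\mathcal F)\le\mathrm{fat}_{\eta/\sqrt S}(\mathcal F)\le C\Psi(S)/\eta^2.$$
Insert this into (T2), and truncate Dudley's integral at $\eta=\sqrt{\Psi(S)/N}$.

For the lower bounds, take the $m$ points shattered in Theorem 4(a) or Theorem 3. The encoding is fixed in both constructions. Replacing the observable $O_\sigma$ for each sign pattern by $(O_\sigma-O_{-\sigma})/2$ makes all levels zero.

Draw inputs uniformly from these points, with independent uniform labels. Then $E_{out}=1/2$ for every model. Let $\zeta_x$ be the sum of the training labels at the point $x$. Choosing the pattern $\mathrm{sgn}(\zeta_x)$ gives $E_{out}-E_{in}\ge cN^{-1}\sum_x|\zeta_x|$.

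Put $\nu=N/m$. Then $\mathbb E\zeta_x^2=\nu$ and $\mathbb E\zeta_x^4\le\nu+3\nu^2$, so Hölder's inequality gives $\mathbb E|\zeta_x|\ge\nu/\sqrt{1+3\nu}$. Hence $\mathrm{Gen}_S(N)\ge c/\sqrt{1+3N/m}$, which proves both lower bounds. □

The case $S=1$ shows that the Rademacher bound in (5) is optimal up to a constant for all $N\ge K$.

### 4.2. Relation to the previous results

The matrix $W$ in Theorem 4(b) is invertible, and $\mathcal F$ lies in a space of dimension $D$. Hence $\mathrm{fat}_\gamma(\mathcal F)=D$ for all sufficiently small $\gamma$, and the bound of [4] is the exact capacity in the limit of infinitely many shots. However, $D/K\ge(3/2)^d$, so Theorem 1 shows that reaching a constant fraction of $D$ takes exponentially many shots.

The arguments in [5, 6] enlarge $\mathcal F$ to include all trigonometric polynomials with spectrum $\Omega$ that are bounded by 1. This step necessarily loses an exponential factor. To see this, let all $n_i=1$. Interpolate random signs on the grid of Theorem 4(b) by
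$$p=\sum_x\sigma_xL_x,\qquad L_x(\phi)=\frac1D\sum_{\omega\in\Omega}e^{\mathrm i\omega\cdot(\phi-x)}.$$
The functions $L_x$ are real, and $\sum_xL_x(\phi)^2=1$. By Bernstein's inequality, $\|p\|_\infty$ is at most twice the maximum of $|p|$ on a grid with $\lceil2\pi d\rceil$ points per axis. Hoeffding's inequality and a union bound give $\|p\|_\infty\le C\sqrt{d\log(2d)}$ for more than half of the sign patterns.

By the Sauer–Shelah lemma, the enlarged class therefore shatters at least $3^d/2$ points with margin $c/\sqrt{d\log(2d)}$. At the same margin, circuits shatter only $O(2^dd\log(2d))$ points.

### 4.3. Shots as a capacity parameter

Let all $n_i=1$ and $S=2^{\tau d}$, and let $H_2$ denote the binary entropy. The largest term in (1) gives three regimes.

| Shot exponent | $\lim_{d\to\infty}d^{-1}\log_2\mathrm{fat}_{1/\sqrt S}$ |
|---|---|
| $0\le\tau\le1/2$ | $1+\tau$ |
| $1/2\le\tau\le2/3$ | $H_2(\tau)+\tau$ |
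| $\tau\ge2/3$ | $\log_23$ |

In the first regime, the capacity is proportional to the number of shots. In the second, the frequencies involving at most $\tau d$ features are saturated, and further shots give diminishing returns. In the third, the capacity has the same exponent as the VC dimension.

By Corollary 2, the sample size needed for uniform generalization follows the same curve. The shot count thus enters the approximation–estimation trade-off even when the circuit is unchanged. In contrast, Theorems 2 and 3 show that ancillas and interleaved trainable gates raise the capacity by at most a constant factor over the product encoding with an unrestricted observable.

## 5. Conclusion

We have determined, up to absolute constants and at every margin, the capacity of circuits that upload each feature once. For arbitrary upload numbers, the optimal Rademacher bound is governed by $\prod_i(n_i+1)$, and the VC bound $\prod_i(2n_i+1)$ is approached only with exponentially many shots.

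When some $n_i\ge2$, our bounds do not determine the capacity in the window $2^{d/2}<S<Ce^{4d}$. We also do not know whether the logarithm in Corollary 2(b) is necessary. Finally, the lower bounds use unrestricted observables, so the joint dependence on shots and on the number of trainable gates remains open.
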